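\documentclass[leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Source identification for wave equations from noisy data:\\
a surface-wave barrier for a back-and-forth observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the back-and-forth observer of Chapouly and Mirrahimi, which identifies a source $q(x)\cos(\omega t)$, $\omega>0$, in a wave equation from a Neumann trace. Under a boundary observability condition, we determine its worst-case accuracy in the energy norm, for sources bounded in $H^2\cap H^1_0$ and measurement errors of size $\delta$ in $L^2$. The best accuracy of any method is of order $\delta^{1/3}$, and on an interval the observer attains it. In every dimension $N\ge2$, with fixed gains and the best stopping index, its accuracy is only of order $\delta^{1/5}$. Constant gains chosen in terms of $\delta$ cannot give better than $\delta^{2/9}$, and this order is attained for sources in $H^2_0$. The lower bounds hold on every smooth bounded domain, with no observability condition. They are caused by surface waves that the observer itself creates.
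\end{abstract}

\vspace{0.2cm}
{\bf AMS subject classifications.} 35R30, 35L05, 93B53, 65J20.

\section{Introduction}

Auroux and Blum~\cite{AB} introduced the idea of recovering an initial state by running an observer forward and backward, many times, over one finite record. Ramdani, Tucsnak and Weiss~\cite{RTW} proved geometric convergence for exactly observable conservative systems, and Haine~\cite{Haine} identified the limit when exact observability fails. Chapouly and Mirrahimi~\cite{CM} adapted the method to a harmonic source in a wave equation. They proved convergence in the energy norm on an interval, tested their observer there on noisy data, and proposed the same observer in higher dimensions \cite[Section 5]{CM}.

Less is known about noise. For exactly observable systems with colocated feedback, Haine and Ramdani~\cite{HR} bound the effect of data errors by a multiple of the number of iterations, and Aalto~\cite{Aalto} characterizes the limit as a least-squares estimate. Boulakia et al.~\cite{BBDIM} obtain error estimates for a source observer that uses internal measurements and is equivalent to Tikhonov regularization. These results do not cover the observer of~\cite{CM}, where the measurement also enters a Dirichlet condition. We are not aware of an earlier analysis of its accuracy under noise in higher dimensions. We show that there it is never of optimal order in the energy norm, and we find the exact loss.

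Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain with boundary $\Gamma$ and outward normal $\nu$. Let $\Gamma_0\subset\Gamma$ be a nonempty open set whose boundary in $\Gamma$ has measure zero. Fix $T>0$ and $\omega>0$, and put $\Gamma_1=\Gamma\setminus\Gamma_0$ and $\Sigma=(0,T)\times\Gamma_0$. For $q\in H^2(\Omega)\cap H^1_0(\Omega)$, the system and its output are
\begin{equation}\label{sys}
\left\{\begin{array}{l}
u_{tt}-\Delta u=q(x)\cos(\omega t)\ \text{ in }(0,T)\times\Omega,\\
u=0\ \text{ on }(0,T)\times\Gamma,\qquad u(0,\cdot)=u_t(0,\cdot)=0,\\
y_q=-\partial_\nu u\ \text{ on }\Sigma.
\end{array}\right.
\end{equation}
The measurement is $y_q+e$, where $e$ is the noise. Let $s(t)$ be the distance from $t$ to $2T\mathbb Z$, let $\sigma=\dot s=\pm1$, and let $Y(t)=(y_q+e)(s(t))$. The observer of~\cite{CM}, with gains $\gamma_1,\gamma_2>0$ and zero initial data, is
\begin{equation}\label{obs}
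\left\{\begin{array}{l}
\hat W^1_t=\sigma\hat W^2,\quad \hat W^2_t=\sigma\Delta\hat W^1\ \text{ in }\Omega,\qquad \hat W^1=0\ \text{ on }\Gamma_1,\vspace{0.1cm}\\
\hat W^1=\gamma_1(\hat Z^1-Y)+\gamma_1\gamma_2\int_0^t(\hat Z^1-Y)\ \text{ on }\Gamma_0,\vspace{0.1cm}\\
\hat Z^1_t=\sigma\hat Z^2-\gamma_2(\hat Z^1-Y),\quad
\hat Z^2_t=-\sigma(\omega^2\hat Z^1+\partial_\nu\hat W^1)\ \text{ on }\Gamma_0.
\end{array}\right.
\end{equation}
The signs are those of the one-dimensional observer in~\cite{CM}. After $n$ iterations the estimate of $q$ is $\hat q_n=\hat W^1(2nT,\cdot)$. We measure its error in the energy norm $|v|_1=\|\nabla v\|_{L^2(\Omega)}$. The estimate is first defined for regular noise, and then for all $e\in L^2(\Sigma)$ by continuity (Proposition~\ref{pK}).

Let $\mathcal Q$ and $\mathcal Q_0$ be the closed unit balls of $H^2(\Omega)\cap H^1_0(\Omega)$ and $H^2_0(\Omega)$ for the $H^2$ norm. Define
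\[
E(\delta,\gamma_1,\gamma_2)=\sup_{q\in\mathcal Q}\ \sup_{\|e\|_{L^2(\Sigma)}\le\delta}\ \inf_{n\ge0}\ |\hat q_n-q|_1,
\]
and define $E_0\le E$ in the same way with $\mathcal Q_0$. The infimum comes last, so a lower bound applies to every stopping rule, even one that knows $q$.

For the upper bounds we assume boundary observability:
\begin{quote}
(O) There are $T_0<T$, $\chi\in C_c^\infty(\Gamma_0)$ and $C>0$ such that every finite-energy solution of $z_{tt}=\Delta z$, $z|_\Gamma=0$, satisfies
\[
|z(0)|_1^2+\|z_t(0)\|^2_{L^2(\Omega)}\le C\int_0^{T_0}\!\!\int_\Gamma\chi^2|\partial_\nu z|^2 .
\]
\end{quote}
By~\cite{BLR}, this holds if an open set $\Gamma_0'\Subset\Gamma_0$ satisfies the geometric control condition in a time less than $T$. It also holds for $\Omega=(0,1)$, $\Gamma_0=\{0\}$ and $T>2$.

Throughout, $c$ and $C$ are positive constants depending only on $\Omega,\Gamma_0,T,\omega$, while $C_\gamma$ may also depend on the gains. Our main result is the following.

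\begin{theorem}\label{th1}
Let $N\ge2$, $\gamma_1,\gamma_2>0$ and $0<\delta\le1$, and put
\[
\rho=\min\Big\{1,\ \max\big(\gamma_1^{-1/10}\delta^{1/5},\ \gamma_1^{1/2}\delta^{1/3}\big)\Big\}.
\]
\begin{itemize}
\item[i)] One has $E\ge E_0\ge c\rho\ge c\,\delta^{2/9}$.
\item[ii)] If (O) holds, then $E_0\le C(1+\gamma_2)\rho$ and $E\le C_\gamma\delta^{1/5}$. Both bounds are achieved with an index $n$ depending only on $\delta$ and the gains.
\end{itemize}
In particular, under (O), $E$ and $E_0$ are of exact order $\delta^{1/5}$ for fixed gains, and $\inf_{\gamma_1,\gamma_2}E_0$ is of exact order $\delta^{2/9}$.
\end{theorem}

The next result shows that the loss does not come from the inverse problem, and that it is absent on an interval. Its first part is a standard consequence of (O).

\begin{theorem}\label{th2}
Assume (O), and let $0<\delta\le1$.
\begin{itemize}
\item[i)] In every dimension, the least worst-case error over all reconstruction maps $L^2(\Sigma)\to H^1(\Omega)$ lies between $c\delta^{1/3}$ and $C\delta^{1/3}$, both on $\mathcal Q$ and on $\mathcal Q_0$.
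\item[ii)] If $\Omega=(0,1)$, $\Gamma_0=\{0\}$ and $T>2$, then $E\le C_\gamma\delta^{1/3}$.
\item[iii)] In every dimension, there are a finite-rank orthogonal projection $J$ of $L^2(\Sigma)$, gains and an index $n$, all depending on $\delta$, such that the observer fed with $J(y_q+e)$ has worst-case error at most $C\delta^{1/3}$ on $\mathcal Q$.
\end{itemize}
\end{theorem}

\begin{remark}
The lower bounds concern the energy norm and the worst noise for the chosen gains. That noise can be taken continuous and bounded pointwise by $C\delta$. We make no claim about weaker norms or random noise. On the larger class $\mathcal Q$, Theorem~\ref{th1} only places $\inf_{\gamma_1,\gamma_2}E$ between the orders $\delta^{2/9}$ and $\delta^{1/5}$.
\end{remark}

The mechanism is as follows. The oscillators in \eqref{obs} give the boundary a mass. When $N\ge2$, it then carries waves with tangential wave number $\lambda$ and frequency $\tau=(\omega^2+\gamma_1\lambda)^{1/2}$, much like gravity waves on deep water. Boundary modes of this kind are familiar in hybrid systems, see for instance~\cite{MiZ}. Here the noise drives them with a force of order $\tau^2\delta$, and the backward sweep undoes the forward sweep up to a fraction of order $\tau^{-2}$. So each iteration leaves an error of order $\delta$, however large $\tau$ is, and these errors add up. The noise is amplified by a factor $n$, whereas on an interval the factor is at most of order $\sqrt n$.

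Section~2 rewrites the observer as an iteration in a Hilbert space. Section~3 computes the amplification of the noise. Theorems~\ref{th1} and~\ref{th2} are proved in Sections~4 and~5. The Appendix constructs sources that are recovered slowly, with estimates uniform in the gains.

\section{An equivalent iteration}

We write $\|\cdot\|_\Omega$, $\|\cdot\|_{\Gamma_0}$ and $\|\cdot\|_\Sigma$ for the $L^2$ norms, and a prime for a time derivative. Let $V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\}$. Let $\dot V$ be this space with the scalar product $(\cdot,\cdot)_1$ of $|\cdot|_1$, taken modulo constants if $\Gamma_1$ has measure zero. On $X=\dot V\times L^2(\Omega)\times L^2(\Gamma_0)^2$ we use the norm given by the Lyapunov function of~\cite{CM},
\[
\|(v,p,\zeta,\eta)\|^2=|v|_1^2+\|p\|_\Omega^2+\gamma_1\omega^2\|\zeta\|_{\Gamma_0}^2+\gamma_1\|\eta\|_{\Gamma_0}^2 .
\]
Let
\[
A(v,p,\zeta,\eta)=(p,\ \Delta v,\ \eta,\ -\omega^2\zeta-\partial_\nu v).
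\]
Its domain is defined by $p\in V$, $p|_{\Gamma_0}=\gamma_1\eta$, $\Delta v\in L^2(\Omega)$ and $\partial_\nu v\in L^2(\Gamma_0)$, where $\partial_\nu v$ is defined by Green's formula against $V$.

The operator $A$ is skew-adjoint. Indeed, consider $D:(p,\eta)\mapsto(p,\eta)$ from $L^2(\Omega)\times L^2(\Gamma_0)$ to $\dot V\times L^2(\Gamma_0)$, with the above weights and the domain $\{p\in V,\ p|_{\Gamma_0}=\gamma_1\eta\}$. It is closed and densely defined, and $D^*(v,\zeta)=(-\Delta v,\partial_\nu v+\omega^2\zeta)$. The operator $A$ consists of the two off-diagonal blocks $D$ and $-D^*$.

Let $\Pi$ be the orthogonal projection onto the component $\zeta$. Set
\[
S(t)=e^{t(A-\gamma_2\Pi)},\qquad Bg=(0,0,0,g),\qquad \xi_q=(q,0,0,0),\qquad \kappa^2=2\gamma_1\gamma_2\omega^2 .
\]
The operators $S(t)$, $t\ge0$, are contractions. We denote the last two components of $S(t)\xi$ by $\zeta_\xi(t)$ and $\eta_\xi(t)$, and those of
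\[
r[g](t)=\int_0^tS(t-s)Bg(s)\,ds,\qquad g\in L^2(\Sigma),
\]
by $\zeta[g](t)$ and $\eta[g](t)$. Both pairs satisfy $\zeta'=\eta-\gamma_2\zeta$. Finally, let
\[
\mathcal D=\{e\in H^3(0,T;L^2(\Gamma_0)):e(0)=e'(0)=0\},
\]
and define $\Psi:X\to L^2(\Sigma)$ and $H:\mathcal D\to L^2(\Sigma)$ by
\begin{equation}\label{defH}
\Psi\xi=\kappa\zeta_\xi,\qquad He=\zeta[e''+\omega^2e]=\zeta[e]''+\omega^2\zeta[e].
\end{equation}

\begin{proposition}\label{pit}
Let $q\in H^2(\Omega)\cap H^1_0(\Omega)$ and $e\in\mathcal D$. Then \eqref{obs} has a unique strong solution, and $\hat q_n-q$ is the first component of
\begin{equation}\label{iter}
-M^n\xi_q+\sum_{j=0}^{n-1}M^jKe,\qquad M=I-\Psi^*\Psi,\quad K=\kappa\Psi^*H .
\end{equation}
Moreover $0\le M\le I$.
\end{proposition}

\textbf{Proof of Proposition \ref{pit}.}
As in~\cite{CM}, $w=u_{tt}+\omega^2u$ is the solution of the homogeneous Dirichlet wave equation with data $(q,0)$, and
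\begin{equation}\label{casc}
y_q''+\omega^2y_q=-\partial_\nu w,\qquad y_q(0)=y_q'(0)=0 .
\end{equation}
Recall the hidden regularity estimate~\cite{LLT} for homogeneous Dirichlet solutions:
\begin{equation}\label{hidden}
\|\partial_\nu z\|_\Sigma\le C(|z(0)|_1+\|z_t(0)\|_\Omega).
\end{equation}
Applied to $w$ and $w_t$, it shows that $y_q\in\mathcal D$. Put $g=e''+\omega^2e$ and
\[
\xi(t)=(\hat W^1,\hat W^2,\hat Z^1,\hat Z^2)(t)-(w,\,w_t,\,y_q+e,\,y_q'+e')(s(t)).
\]
The boundary condition on $\Gamma_0$ holds at $t=0$, and its time derivative reads $p=\gamma_1\eta$. So \eqref{obs} is equivalent to
\[
\xi'=(\sigma A-\gamma_2\Pi)\xi-\sigma Bg(s(t)),\qquad \xi(0)=-\xi_q .
\]
Since $\xi_q\in D(A)$ and $g\in H^1(0,T;L^2(\Gamma_0))$, this has a unique strong solution on each sweep. The backward semigroup is $S(t)^*$, hence
\[
\xi(2T)=S(T)^*S(T)\xi(0)+\int_0^TS(s)^*\big[I-S(T-s)^*S(T-s)\big]Bg(s)\,ds .
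\]
The energy identity is $I-S(t)^*S(t)=2\gamma_2\int_0^tS(s)^*\Pi S(s)\,ds$. It gives $S(T)^*S(T)=M$. With Fubini's theorem, it also turns the last integral into
\[
2\gamma_2\int_0^TS(t)^*\Pi\,r[g](t)\,dt=\kappa\Psi^*He .
\]
Iterating gives \eqref{iter}.\cqfd

Thus the observer is a Landweber iteration~\cite{EHN} in which the noise has first passed through $H$. The spectral theorem gives the usual bounds, for $n\ge1$:
\begin{equation}\label{land}
M^n\ge I-n\Psi^*\Psi,\qquad \|\Psi M^n\|\le n^{-1/2},\qquad \Big\|\sum_{j<n}M^j\Psi^*\Big\|\le n^{1/2}.
\end{equation}
We write $b_n$ and $R_ne$ for the first components of the two terms of \eqref{iter}, so that
\[
\hat q_n-q=b_n+R_ne .
\]

\section{Noise amplification}

We prove two results. Together they show that $\|R_n\|$ is of exact order $n\gamma_1^{1/2}\gamma_2$ when $N\ge2$.

\begin{proposition}\label{pK}
In every dimension, $K$ extends to a bounded operator on $L^2(\Sigma)$, with $\|K\|\le C\gamma_1^{1/2}\gamma_2$. Hence $\|R_n\|\le Cn\gamma_1^{1/2}\gamma_2$.
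\end{proposition}

\begin{proposition}\label{psurf}
Let $N\ge2$, fix the gains, and put $\mu=\omega^2\gamma_2(\gamma_1T^3/6)^{1/2}$. There are unit vectors $e_\lambda\in L^2(\Sigma)$ and $h_\lambda\in\dot V$, both tending weakly to zero as $\lambda\to+\infty$, such that
\[
\lim_{\lambda\to+\infty}(R_ne_\lambda,h_\lambda)_1=n\mu\qquad\text{for every }n\ge0 .
\]
The functions $e_\lambda$ are smooth and bounded pointwise by $C$.
\end{proposition}

\subsection{Upper bound}

\textbf{Proof of Proposition \ref{pK}.}
Let $e\in\mathcal D$ and $\xi\in X$. We have $\langle Ke,\xi\rangle=\kappa^2\int_\Sigma He\,\zeta_\xi$. By \eqref{defH} and one integration by parts,
\begin{equation}\label{Kform}
\langle Ke,\xi\rangle=\kappa^2\Big\{\int_{\Gamma_0}\zeta[e]'(T)\,\zeta_\xi(T)+\int_\Sigma\big(\omega^2\zeta[e]\,\zeta_\xi-\zeta[e]'\,\zeta_\xi'\big)\Big\}.
\end{equation}
Solving $\zeta'=\eta-\gamma_2\zeta$ for $\zeta$ shows that
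\[
\|\zeta'(t)\|_{\Gamma_0}\le2\sup_{[0,T]}\|\eta\|_{\Gamma_0}+\gamma_2e^{-\gamma_2t}\|\zeta(0)\|_{\Gamma_0}.
\]
Now $\|r[e](t)\|\le(\gamma_1T)^{1/2}\|e\|_\Sigma$. Hence $\zeta[e]$ and $\zeta[e]'$ are bounded in $L^\infty(0,T;L^2(\Gamma_0))$ by $C\|e\|_\Sigma$. Likewise $\|S(t)\xi\|\le\|\xi\|$ gives
\[
\sup_{[0,T]}\|\zeta_\xi\|_{\Gamma_0}+\int_0^T\|\zeta_\xi'\|_{\Gamma_0}\,dt\le C\gamma_1^{-1/2}\|\xi\| .
\]
So $|\langle Ke,\xi\rangle|\le C\gamma_1^{1/2}\gamma_2\|e\|_\Sigma\|\xi\|$. By density, this bound and \eqref{Kform} hold for all $e\in L^2(\Sigma)$.\cqfd

\subsection{Surface waves}

\textbf{Proof of Proposition \ref{psurf}.}
In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to+\infty$. They are uniform in $t\in[0,T]$ and may depend on the gains.

Let $d$ be the distance to $\Gamma$. Since $\dim\Gamma\ge1$, near a point of $\Gamma_0$ there is a smooth function $\varphi$ on $\Gamma$ with $|\nabla_\Gamma\varphi|=1$, for instance the geodesic distance from a nearby point. Extend $\varphi$ as a constant along the normals. Take a real $\beta\in C^\infty(\overline\Omega)$, supported in a small neighbourhood of the chosen point, with $\partial_\nu\beta=0$ on $\Gamma$ and $\|\beta\|^2_{\Gamma_0}=2$. Put
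\[
h=\beta e^{-\lambda d}\cos(\lambda\varphi),\qquad f=h|_{\Gamma_0},\qquad \tau=(\omega^2+\gamma_1\lambda)^{1/2},\qquad F=\Delta h+\tau^2h .
\]
Then $h\in V$, $\partial_\nu h=\lambda f$, $\|f\|_{\Gamma_0}\to1$ and $\|h\|_\Omega=O(\lambda^{-1/2})$.

Let $\Phi=-d+i\varphi$. The function $\nabla\Phi\cdot\nabla\Phi=1-|\nabla\varphi|^2$ vanishes on $\Gamma$. Therefore
\begin{equation}\label{Fform}
F=\mathrm{Re}\,(a\,e^{\lambda\Phi}),\qquad a=\lambda^2d\,a_2+\lambda a_1+a_0,
\end{equation}
where the $a_j$ are smooth, independent of $\lambda$ and supported in $\mathrm{supp}\,\beta$. In particular $\int_\Omega h\Delta h=O(1)$, and Green's formula gives $|h|_1^2=\lambda\|f\|_{\Gamma_0}^2+O(1)$.

\begin{lemma}\label{lmode}
The complex vector $\xi^\lambda=(h,\ i\tau h,\ \gamma_1^{-1}f,\ i\tau\gamma_1^{-1}f)$ satisfies
\[
\|S(t)\xi^\lambda-e^{i\tau t}\xi^\lambda\|=O(1).
\]
\end{lemma}

\textbf{Proof of Lemma \ref{lmode}.}
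We have $\xi^\lambda\in D(A)$ and $(A-i\tau)\xi^\lambda=(0,F,0,0)$.

The vector field $L=\nabla\varphi/|\nabla\varphi|^2$ is tangent to $\Gamma$, with $L\cdot\nabla d=0$ and $L\cdot\nabla\Phi=i$. Hence, for $p\in H^1(\Omega)$,
\[
\int_\Omega a\,e^{\lambda\Phi}p=-\frac1{i\lambda}\int_\Omega e^{\lambda\Phi}\,\mathrm{div}(a\,p\,L).
\]
By \eqref{Fform}, $|a|+|L\cdot\nabla a|=O(\lambda+\lambda^2d)$, and $\|(\lambda+\lambda^2d)e^{-\lambda d}\|_\Omega=O(\lambda^{1/2})$. So
\[
\Big|\int_\Omega Fp\Big|\le O(\lambda^{-1/2})\|p\|_{H^1(\Omega)}.
\]
If $p$ is the second component of $\xi\in D(A)$, then $\|p\|_{H^1}^2\le\|\xi\|^2+\|A\xi\|^2=\|(I+A)\xi\|^2$. By duality, $\xi^*=(I-A)^{-1}(0,F,0,0)$ has norm $O(\lambda^{-1/2})$. Duhamel's formula and an integration by parts in $s$ give
\[
e^{tA}\xi^\lambda-e^{i\tau t}\xi^\lambda=\int_0^te^{i\tau(t-s)}(1-\partial_s)\big(e^{sA}\xi^*\big)\,ds=O(\tau\lambda^{-1/2})=O(1).
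\]
Since $\Pi\xi^\lambda=O(1)$, it follows that $\Pi e^{tA}\xi^\lambda=O(1)$. Therefore
\[
S(t)\xi^\lambda-e^{tA}\xi^\lambda=-\gamma_2\int_0^tS(t-s)\Pi e^{sA}\xi^\lambda\,ds=O(1),
\]
which proves the lemma.\cqfd

Let $h_\lambda=h/|h|_1$ and $\xi=(h_\lambda,0,0,0)$. The gradients $\nabla h_\lambda$ concentrate on $\Gamma$, so $h_\lambda\rightharpoonup0$. In $X$ we have
\[
\mathrm{Re}\,\xi^\lambda=|h|_1\,\xi+O(1),\qquad \mathrm{Im}\,\xi^\lambda=\tau\gamma_1^{-1}Bf+O(1),
\]
and $\tau/|h|_1\to\gamma_1^{1/2}$. Taking real and imaginary parts in Lemma~\ref{lmode}, we obtain in $L^2(\Gamma_0)$
\begin{equation}\label{free}
\zeta_\xi(t)=o(1),\qquad \eta_\xi(t)=-\gamma_1^{-1/2}\sin(\tau t)f+o(1).
\end{equation}
We also obtain that the last two components of $S(t)Bf$ are $o(1)$ and $\cos(\tau t)f+o(1)$.

Choose the resonant noise
\[
e(t)=\sqrt2\,\vartheta(t)\sin(\tau t)f,\qquad \vartheta(t)=(3/T^3)^{1/2}(T-t).
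\]
Then $\|e\|_\Sigma\to1$ and $e\rightharpoonup0$. Write $\Theta(t)=\int_0^t\vartheta$. Since $2\cos(\tau(t-s))\sin(\tau s)=\sin(\tau t)+\sin(\tau(2s-t))$, we get
\begin{equation}\label{forced}
\zeta[e](t)=o(1),\qquad \eta[e](t)=2^{-1/2}\Theta(t)\sin(\tau t)f+o(1).
\end{equation}
Insert \eqref{free} and \eqref{forced} into \eqref{Kform}, using $\zeta'=\eta-\gamma_2\zeta$. Only the product of the two $\eta$ components survives:
\[
\langle Ke,\xi\rangle\longrightarrow\frac{\kappa^2}{2\sqrt{2\gamma_1}}\int_0^T\Theta=\frac{\kappa^2}{2\sqrt{2\gamma_1}}\Big(\frac{T^3}3\Big)^{1/2}=\mu .
\]
Finally, \eqref{free} gives $\Psi\xi\to0$, so $M^j\xi-\xi\to0$ for each $j$. As $Ke$ is bounded,
\[
(R_ne,h_\lambda)_1=\sum_{j<n}\langle Ke,M^j\xi\rangle\longrightarrow n\mu .
\]
We take $e_\lambda=e/\|e\|_\Sigma$, for $\lambda$ large.\cqfd

\section{Accuracy of the observer}

This section proves Theorem~\ref{th1}.

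\subsection{Lower bound}

We need sources that the observer recovers slowly. The following result is proved in the Appendix.

\begin{proposition}\label{pbeam}
Let $N\ge2$. There is $C_1>0$, depending only on $\Omega,\Gamma_0,T,\omega$, with the following property. For each $k\ge1$ there is $q_k\in C_c^\infty(\Omega)$ such that, for all $\gamma_1,\gamma_2>0$,
\[
|q_k|_1=1,\qquad \|q_k\|_{H^2}\le C_1k,\qquad \|\Psi\xi_{q_k}\|_\Sigma^2\le\frac{C_1\gamma_1\gamma_2}{k^2(k+\gamma_1)^2}.
\]
\end{proposition}

\textbf{Proof of Theorem \ref{th1}, part i).}
The weighted geometric mean of $\gamma_1^{-1/10}\delta^{1/5}$ and $\gamma_1^{1/2}\delta^{1/3}$, with weights $5/6$ and $1/6$, is $\delta^{2/9}$. Hence $\rho\ge\delta^{2/9}$, with equality for $\gamma_1=\delta^{-2/9}$. Put
\[
k=\frac1\rho,\qquad q=\frac{q_k}{C_1k}\in\mathcal Q_0,\qquad n_0=\frac{k^2(k+\gamma_1)^2}{2C_1\gamma_1\gamma_2},\qquad
\varepsilon=\min\Big(\frac1{2C_1k},\ \frac{\delta\mu n_0}4\Big).
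\]
By the definition of $\rho$, either $\delta\gamma_1^{-1/2}k^5\ge1$ or $\delta\gamma_1^{3/2}k^3\ge1$. In both cases
\[
\delta\mu n_0=c\,\delta\gamma_1^{-1/2}k^2(k+\gamma_1)^2\ge c/k,
\]
so $\varepsilon\ge c\rho$. We now use a gliding hump argument to build one noise for which every iterate has error at least $\varepsilon/2$.

Split the nonnegative integers into the finite, possibly empty, sets
\[
I_0=\{n\le n_0\},\qquad I_j=\{2^{j-1}n_0<n\le2^jn_0\},\quad j\ge1 .
\]
Put $h^0=-q_k$. By \eqref{land} and Proposition~\ref{pbeam},
\begin{equation}\label{early}
(b_n,h^0)_1=\frac{\langle M^n\xi_{q_k},\xi_{q_k}\rangle}{C_1k}\ge\frac1{2C_1k}\ge\varepsilon,\qquad n\in I_0 .
\end{equation}
For $j=1,2,\dots$, we choose in turn $e^j=e_{\lambda_j}$ and $h^j=h_{\lambda_j}$ so that
\begin{align}
\delta\,|(R_ne^j,h^i)_1|&\le\varepsilon/4, && n\in I_i,\ 0\le i<j,\label{ga}\\
\Big|\Big(b_n+\delta\sum_{1\le i<j}2^{-i}R_ne^i,\ h^j\Big)_1\Big|&\le\varepsilon/4, && n\in I_j,\label{gb}\\
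(R_ne^j,h^j)_1&\ge n\mu/2, && n\in I_j.\label{gc}
\end{align}
At each step these are finitely many conditions. By Proposition~\ref{psurf} they hold for $\lambda_j$ large, the first two by weak convergence.

Let $e=\delta\sum_{j\ge1}2^{-j}e^j$. It is continuous, with $\|e\|_\Sigma\le\delta$ and $|e|\le C\delta$. If $n\in I_0$, then \eqref{early} and \eqref{ga} give $(b_n+R_ne,h^0)_1\ge3\varepsilon/4$. If $n\in I_j$ with $j\ge1$, then \eqref{ga}--\eqref{gc} give
\[
(b_n+R_ne,h^j)_1\ge\delta2^{-j}\frac{n\mu}2-\frac\varepsilon2\ge\frac{\delta\mu n_0}4-\frac\varepsilon2\ge\frac\varepsilon2 .
\]
Thus $|\hat q_n-q|_1\ge\varepsilon/2$ for every $n\ge0$.\cqfd

\subsection{Upper bound}

\begin{proposition}\label{pbias}
Assume (O), in any dimension. Let $n\ge1$ and $m=n\gamma_1\gamma_2$. Then
\begin{align}
|b_n|_1&\le C(1+\gamma_2)\big(m^{-1/4}+\gamma_1m^{-1/2}\big), && q\in\mathcal Q_0,\label{bias0}\\
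|b_n|_1&\le C(1+\gamma_1)(1+\gamma_2)\,m^{-1/4}, && q\in\mathcal Q.\label{bias1}
\end{align}
\end{proposition}

\textbf{Proof of Proposition \ref{pbias}.}
Let $\mathcal H^l=D((-\Delta_D)^{l/2})$, where $\Delta_D$ is the Dirichlet Laplacian. We use two published results.
\begin{itemize}
\item \emph{Smooth controls} \cite[Theorem 1.4]{EZ}. Assume (O), and let $\chi_0\in C_c^\infty(0,T)$ take values in $[0,1]$ and equal $1$ on the centred interval of length $T_0$. For $q\in\mathcal H^3$ there is a homogeneous Dirichlet solution $z$ such that the Dirichlet datum $f=\chi_0(t)\chi^2\partial_\nu z$ steers the wave equation from $(q,0)$ to rest at time $T$, and
\[
\|(z,z_t)(0)\|_{\mathcal H^{l+1}\times\mathcal H^l}\le C\|q\|_{H^l},\qquad l=2,3 .
\]
\item \emph{Trace regularity} \cite[Section 2]{LLT}. Let $l\ge1$ be an integer. A solution of the wave equation with initial data in $H^l\times H^{l-1}$ and compatible Dirichlet datum in $H^l((0,T)\times\Gamma)$ belongs to $C([0,T];H^l)\cap C^1([0,T];H^{l-1})$. Its normal derivative belongs to $H^{l-1}((0,T)\times\Gamma)$. Both depend continuously on the data.
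\end{itemize}

\begin{lemma}\label{ldual}
For $q\in\mathcal H^3$ and $\xi\in X$,
\[
|\langle\xi_q,\xi\rangle|\le C(1+\gamma_2)\big(\|q\|_{H^3}+\gamma_1\|q\|_{H^2}\big)\|\zeta_\xi\|_\Sigma+\gamma_1\|\partial_\nu q\|_{\Gamma_0}\|\zeta_\xi(0)\|_{\Gamma_0}.
\]
\end{lemma}

\textbf{Proof of Lemma \ref{ldual}.}
Let $\psi$ be the controlled solution with data $(q,0)$ and Dirichlet datum $f$. The function $f$ has compact support in $\Sigma$, and $\psi$ vanishes near $t=T$. Trace regularity, applied to $z$ and then to $\psi$, gives
\[
\|f\|_{H^3(\Sigma)}\le C\|q\|_{H^3},\qquad \|\partial_\nu\psi\|_{H^1(\Sigma)}\le C\|q\|_{H^2}.
\]
By density we may take $\xi\in D(A)$. Write $S(t)\xi=(v,p,\zeta,\eta)$. Since $\psi_t$ and $p$ belong to $V$, Green's formula gives
\[
\frac d{dt}\int_\Omega(\nabla\psi\cdot\nabla v+\psi_tp)=\int_{\Gamma_0}(f'\partial_\nu v+\gamma_1\eta\,\partial_\nu\psi).
\]
Here $\eta=\zeta'+\gamma_2\zeta$ and $\partial_\nu v=-(\zeta''+\gamma_2\zeta'+\omega^2\zeta)$. Integrating over $(0,T)$, and then by parts in time, we find
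\[
\langle\xi_q,\xi\rangle=\int_\Sigma\big(f'''-\gamma_2f''+\omega^2f'+\gamma_1\partial_\nu\psi_t-\gamma_1\gamma_2\partial_\nu\psi\big)\zeta+\gamma_1\int_{\Gamma_0}\partial_\nu q\,\zeta(0).
\]
The lemma follows from the Cauchy--Schwarz inequality.\cqfd

Since $|b_n|_1\le1$, we may assume $m\ge1$. Put $k=m^{1/4}$. Every $q\in\mathcal Q$ has an approximation $\bar q\in\mathcal H^3$ with
\[
\|\bar q\|_{H^2}\le C,\qquad \|\bar q\|_{H^3}\le Ck,\qquad |q-\bar q|_1\le C/k,
\]
namely its projection on the Dirichlet eigenfunctions with eigenvalue at most $k^2$. If $q\in\mathcal Q_0$, we can instead take $\bar q\in C_c^\infty(\Omega)$. To do so, cut $q$ off at a distance of order $1/k$ from $\Gamma$ and mollify at a smaller scale of the same order. The three bounds then follow from Hardy's inequality $\|q/d^2\|_\Omega+\|\nabla q/d\|_\Omega\le C$.

For $q\in\mathcal Q_0$ we have $\partial_\nu\bar q=0$, so Lemma~\ref{ldual} gives
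\begin{equation}\label{src0}
|\langle\xi_q,\xi\rangle|\le C(1+\gamma_2)(k+\gamma_1)\|\zeta_\xi\|_\Sigma+Ck^{-1}\|\xi\| .
\end{equation}
For $q\in\mathcal Q$ we must also bound $\zeta_\xi(0)$. We compare it with the mean of $\zeta_\xi$ over $(0,T/k)$, using $\|\zeta_\xi'\|_{\Gamma_0}\le C(1+\gamma_2)\gamma_1^{-1/2}\|\xi\|$:
\[
\|\zeta_\xi(0)\|_{\Gamma_0}\le Ck^{1/2}\|\zeta_\xi\|_\Sigma+C(1+\gamma_2)\gamma_1^{-1/2}k^{-1}\|\xi\| .
\]
Hence, for $q\in\mathcal Q$,
\begin{equation}\label{src1}
|\langle\xi_q,\xi\rangle|\le C(1+\gamma_1)(1+\gamma_2)\big(k\|\zeta_\xi\|_\Sigma+k^{-1}\|\xi\|\big).
\end{equation}
Now take $\xi=M^{2n}\xi_q$. Then $\langle\xi_q,\xi\rangle=\|M^n\xi_q\|^2$ and $\|\xi\|\le\|M^n\xi_q\|$. By \eqref{land}, $\|\zeta_\xi\|_\Sigma\le Cm^{-1/2}\|M^n\xi_q\|$. So \eqref{src0} and \eqref{src1} give \eqref{bias0} and \eqref{bias1}.\cqfd

\textbf{Proof of Theorem \ref{th1}, part ii).}
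By Proposition~\ref{pK} and \eqref{bias1}, the error on $\mathcal Q$ is at most $C_\gamma(n^{-1/4}+n\delta)$. The choice $n=\lceil\delta^{-4/5}\rceil$ gives $E\le C_\gamma\delta^{1/5}$.

We turn to $\mathcal Q_0$. If $\rho=1$, take $n=0$. Otherwise take
\[
n=\Big\lceil\frac{m_*}{\gamma_1\gamma_2}\Big\rceil,\qquad m_*=\max\big(\gamma_1^{2/5}\delta^{-4/5},\ \gamma_1\delta^{-2/3}\big).
\]
Then $m_*^{-1/4}\le\rho$ and $\gamma_1m_*^{-1/2}\le\rho$, so \eqref{bias0} gives $|b_n|_1\le C(1+\gamma_2)\rho$. Also $\gamma_1^{-1/2}m_*\delta=\rho$ and $\gamma_1^{1/2}\delta\le\rho$, so
\[
|R_ne|_1\le C\big(\gamma_1^{-1/2}m_*+\gamma_1^{1/2}\gamma_2\big)\delta\le C(1+\gamma_2)\rho .
\]
The gains $\gamma_1=\delta^{-2/9}$, $\gamma_2=1$ give the order $\delta^{2/9}$. Theorem~\ref{th1} is proved.\cqfd

\section{The optimal order and the one-dimensional case}

\textbf{Proof of Theorem \ref{th2}.}

\underline{Part i).}
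By \eqref{casc} and \eqref{hidden}, $\|y_q\|_{H^3(0,T;L^2(\Gamma_0))}\le C\|q\|_{H^2}$. By (O), \eqref{casc} and interpolation in time,
\[
|q|_1\le C\|y_q\|_{H^2(0,T;L^2(\Gamma_0))}\le C\|y_q\|_\Sigma^{1/3}\|q\|_{H^2}^{2/3}.
\]
So any element of the class whose output is within $\delta$ of the measurement is within $C\delta^{1/3}$ of the source.

For the lower bound, fix a nonzero $\beta\in C_c^\infty(\Omega)$. Let $p=k^{-4}\beta\cos(kx_1)$ and $q=-\Delta p$. For $k$ large, $\|q\|_{H^2}\le C$ and $|q|_1\ge c/k$. Let $z$ be the Dirichlet solution with data $(p,0)$. Then \eqref{casc} reads $y_q''+\omega^2y_q=(\partial_\nu z)''$, and $\partial_\nu z$ vanishes near $t=0$. Hence $\|y_q\|_\Sigma\le C\|\partial_\nu z\|_\Sigma\le Ck^{-3}$. Divide $q$ by a constant so that it lies in $\mathcal Q_0$, and let $k$ be a large multiple of $\delta^{-1/3}$. Then $q$ and $-q$ are both compatible with the zero measurement, and every method errs by at least $c\delta^{1/3}$ on one of them.

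\underline{Part ii).}
Let $e\in C_c^\infty(0,T)$, extended by zero, and take the Laplace transform of $r[e]$. Its first component is a multiple of $\sinh(s(1-x))$, so $\partial_\nu v=\gamma_1\coth(s)\,\eta$. Therefore $H$ has the transfer function
\[
\frac{s^2+\omega^2}{(s+\gamma_2)\big(s+\gamma_1\coth s+\omega^2/(s+\gamma_2)\big)} .
\]
On the line $\mathrm{Re}\,s=1$, both factors of the denominator have real part at least $1$, and the quotient tends to $1$ at infinity. By Plancherel's theorem, $\|He\|_\Sigma\le C_\gamma\|e\|_\Sigma$. Then \eqref{land} and density give $\|R_n\|\le C_\gamma n^{1/2}$. By \eqref{bias1} the error is at most $C_\gamma(n^{-1/4}+n^{1/2}\delta)$, and we take $n=\lceil\delta^{-4/3}\rceil$.

\underline{Part iii).}
Take $\gamma_2=1$ and $\gamma_1\le1$. The set $\mathcal Q$ is compact in $H^1_0(\Omega)$. By \eqref{casc} and \eqref{hidden}, both $y_q$ and $y_q''+\omega^2y_q$ range over compact subsets of $L^2(\Sigma)$. Let $J$ be the orthogonal projection onto a finite-dimensional subspace of $C_c^\infty(\Sigma)$ such that $\|Jy_q-y_q\|_\Sigma\le\delta$ on $\mathcal Q$. The effective noise $\bar e=J(y_q+e)-y_q$ belongs to $\mathcal D$ and satisfies $\|\bar e\|_\Sigma\le2\delta$. Moreover $\bar e''+\omega^2\bar e$ stays in a compact subset of $L^2(\Sigma)$.

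Let $Gg$ be the solution of $z''+z'+\omega^2z=g$ with zero initial data. We claim that $\zeta[g]\to Gg$ in $L^2(\Sigma)$ as $\gamma_1\to0$, uniformly for $g$ in compact sets. As $\|\zeta[g]\|_\Sigma\le C\|g\|_\Sigma$, it suffices to treat one $g\in C_c^\infty(\Sigma)$. Let $z=Gg$. Choose a smooth $Z$ on $[0,T]\times\overline\Omega$ that equals $z+\int_0^tz$ on $\Gamma_0$ and vanishes on $\Gamma_1$ and near $t=0$. Then $(\gamma_1Z,\gamma_1Z_t,z,z'+z)$ lies in $D(A)$ and solves the equation of $r[g]$ up to the residual $\gamma_1(0,Z_{tt}-\Delta Z,0,\partial_\nu Z)$. Hence $\gamma_1^{1/2}\|\zeta[g]-z\|_\Sigma=O(\gamma_1)$, which proves the claim.

Now $G(\bar e''+\omega^2\bar e)=\bar e-(G\bar e)'$ has norm at most $C\delta$. So $\|H\bar e\|_\Sigma\le C\delta$ for all admissible $q$ and $e$, once $\gamma_1$ is small enough. By \eqref{land} and \eqref{bias1} the error is at most $C(m^{-1/4}+m^{1/2}\delta)$, where $m=n\gamma_1$. We take $n=\lceil\gamma_1^{-1}\delta^{-4/3}\rceil$.\cqfd

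\section{Appendix}

We prove Proposition~\ref{pbeam} with Ralston's Gaussian beams~\cite{Ralston}; see also~\cite{MaZ}. What has to be added is a reflection law on $\Gamma_0$ that is uniform in $\gamma_1$. Write $\Box=\partial_t^2-\Delta$.

\subsection{Construction of the beam}

\begin{lemma}\label{lbeam}
For $k\ge1$ and $\gamma_1>0$ there are real smooth functions $U$ on $[0,T]\times\overline\Omega$ and $z$ on $[0,T]\times\Gamma_0$ such that
\begin{equation}\label{bc}
U=0\ \text{ on }\Gamma_1,\qquad U=\gamma_1z\ \text{ and }\ z''+\omega^2z+\partial_\nu U=0\ \text{ on }\Gamma_0,
\end{equation}
\begin{equation}\label{sizes}
|\Box U|\le Ck^{-1-N/4},\qquad \|z\|_\Sigma\le\frac{Ck^{-N/4}}{k+\gamma_1}.
\end{equation}
At $t=0$, the functions $U_t$, $z$ and $z'$ vanish. The function $U(0)\in C_c^\infty(\Omega)$ does not depend on $\gamma_1$, and it satisfies $|U(0)|_1\ge ck^{1-N/4}$ and $\|U(0)\|_{H^2}\le Ck^{2-N/4}$.
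\end{lemma}

\textbf{Proof of Lemma \ref{lbeam}.}

\underline{Step 1: the ray and the phases.}
For almost every initial point $x_0\in\Omega$ and unit direction $\alpha$, the billiard trajectory $x(t)$ has finitely many reflections in bounded time. They are all transversal, and they avoid any given null subset of $\Gamma$ \cite[Chapter 6]{CFS}. Fix such a trajectory whose reflections avoid the boundary of $\Gamma_0$, and follow it on a neighbourhood of $[-T,T]$. Prolong each straight piece $\ell$ of its graph slightly beyond $\mathbb R\times\overline\Omega$. We use the following facts from~\cite{Ralston}.
\begin{itemize}
\item[(a)] Each piece $\ell$ carries a smooth complex phase $\phi$. On $\ell$, $\phi$ is real, $(\phi_t,\nabla\phi)=(-1,\dot x)$, and $\phi_t^2-\nabla\phi\cdot\nabla\phi$ vanishes to infinite order. Near $\ell$, $\mathrm{Im}\,\phi\ge c\,\mathrm{dist}(\cdot,\ell)^2$. On the piece through $t=0$,
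\[
\phi(0,x)=\alpha\cdot(x-x_0)+\tfrac i2|x-x_0|^2 .
\]
At a reflection point $P$, the two phases satisfy $\phi^+=\phi^-$ and $\partial_\nu\phi^+=-\partial_\nu\phi^-$ on $\mathbb R\times\Gamma$, to infinite order at $P$.
\item[(b)] For a beam $e^{ik\phi}\sum_{j\ge0}k^{-j}a_j$, the transport equations
\[
i(2\phi_t\partial_t-2\nabla\phi\cdot\nabla+\Box\phi)a_j+\Box a_{j-1}=0
\]
can be solved to infinite order on $\ell$. The Taylor series of $a_j$ on a hypersurface transversal to $\ell$ may be prescribed freely at the crossing point. The Taylor coefficients along $\ell$ are then obtained from linear ordinary differential equations.
\end{itemize}
We start from $a_0=1$ and $a_j=0$, $j\ge1$, on $\{t=0\}$, and proceed in both time directions. At a reflection point $P$, the sign $-$ marks the beam already built and $+$ the next one. Terms with a negative index are zero.

\underline{Step 2: reflections.}
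If $P$ lies over $\Gamma_1$, we prescribe $a_j^+=-a_j^-$ on the boundary. If $P$ lies over $\Gamma_0$, put $\theta=\gamma_1/(k+\gamma_1)$ and $\phi=\phi^-$, and look for $z$ near $P$ in the form
\begin{equation}\label{zform}
z=\frac{1-\theta}k\,e^{ik\phi}\sum_{j\ge0}k^{-j}z_j,\qquad\text{so that}\qquad \gamma_1z=\theta\,e^{ik\phi}\sum_{j\ge0}k^{-j}z_j .
\end{equation}
We treat $\theta\in[0,1]$ as an independent parameter. Let $L_1=i(2\phi_t\partial_t+\phi_{tt})$ and $L_2=\partial_t^2+\omega^2$. Matching powers of $k$ in the two conditions \eqref{bc} on $\Gamma_0$ gives
\begin{align}
a_j^+&=\theta z_j-a_j^-,\label{rec1}\\
\big(i\theta\partial_\nu\phi+(1-\theta)\phi_t^2\big)z_j&=2i\,\partial_\nu\phi\;a_j^-+\partial_\nu(a_{j-1}^-+a_{j-1}^+)\label{rec2}\\
&\qquad+(1-\theta)(L_1z_{j-1}+L_2z_{j-2}).\nonumber
\end{align}
At $P$ we have $\phi_t^2=1$, and $\partial_\nu\phi$ is real and nonzero. So the coefficient of $z_j$ stays away from zero for $\theta\in[0,1]$. Equation \eqref{rec2} determines the Taylor series of $z_j$ at $P$. Then \eqref{rec1} and (b) determine $a_j^+$, and we pass to $j+1$. Every Taylor coefficient obtained in this way is continuous in $\theta\in[0,1]$, hence bounded.

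\underline{Step 3: truncation and correction.}
Truncate the sums in $j$ and the Taylor series at sufficiently high fixed orders. Cut each beam off in a thin tube around its piece, cut each expression \eqref{zform} off near its point $P$, and add the results to obtain $U$ and $z$.

A function vanishing to order $l$ on $\ell$ becomes $O(k^{-l/2})$ after multiplication by $e^{ik\phi}$. By transversality, $\mathrm{Im}\,\phi^\pm\ge c|\cdot-P|^2$ on $\mathbb R\times\Gamma$ near $P$, so the same holds there for functions vanishing to order $l$ at $P$. The cutoffs produce exponentially small errors. Hence $\Box U=O(k^{-1-N/4})$, uniformly in $\theta$. The same bound holds in the $C^2$ norm for the boundary defects
\[
g_0=\gamma_1z-U\ \text{ on }\Gamma,\qquad g_1=-(z''+\omega^2z+\partial_\nu U)\ \text{ on }\Gamma_0,
\]
where $z$ and $g_1$ are extended by zero to $\Gamma_1$. These defects are smooth and supported near the reflection points. Extend them as constants along the normals, and add $\chi_1(d)(g_0-d\,g_1)$ to $U$, where $\chi_1$ is a fixed cutoff equal to $1$ near $0$. Now \eqref{bc} holds exactly, and the bound on $\Box U$ is preserved.

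The bound on $z$ follows from \eqref{zform}, because $(1-\theta)/k=1/(k+\gamma_1)$ and $\mathbb R\times\Gamma$ has dimension $N$.

Finally, replace $U$ and $z$ by the real parts of their even parts in $t$. This preserves \eqref{bc} and \eqref{sizes}, and gives $U_t(0)=0$. The function $z$ vanishes near $t=0$, and
\[
U(0,x)=\chi_2(x)\,e^{-k|x-x_0|^2/2}\cos\big(k\alpha\cdot(x-x_0)\big),
\]
where $\chi_2\in C_c^\infty(\Omega)$ equals $1$ near $x_0$. The bounds on $U(0)$ follow by direct computation for large $k$, and by continuity for bounded $k$.\cqfd

\subsection{Proof of Proposition \ref{pbeam}}

\underline{Step 1: the effect of an interior residual.}
We claim that, for $F\in L^2(\Omega)$ and $0\le t\le T$,
\begin{equation}\label{resid}
\|\Pi e^{tA}(0,F,0,0)\|\le C\min(\gamma_1^{1/2},\gamma_1^{-1/2})\|F\|_\Omega\le\frac{Ck\gamma_1^{1/2}}{k+\gamma_1}\|F\|_\Omega .
\end{equation}
By density we may take $F\in C_c^\infty(\Omega)$. Let $w$ be the Dirichlet solution with data $(0,F)$. Then $(w,w_t,0,0)$ lies in $D(A)$, is annihilated by $\Pi$, and solves $\xi'=A\xi+B\partial_\nu w$. Duhamel's formula and \eqref{hidden} give the bound with $\gamma_1^{1/2}$.

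Next write $e^{tA}(0,F,0,0)=(v,p,\zeta,\eta)$, with the representative $v=\int_0^tp$. Conservation of the norm gives $\|v\|_{H^1}\le C\|F\|_\Omega$, and $v=\gamma_1\zeta$ on $\Gamma_0$. The trace theorem gives the bound with $\gamma_1^{-1/2}$. The second inequality in \eqref{resid} holds because $k+\gamma_1\le2k\max(1,\gamma_1)$.

\underline{Step 2: the undamped evolution.}
Let $U$ and $z$ be given by Lemma~\ref{lbeam}, and put $q=U(0)$. By \eqref{bc}, $(U,U_t,z,z')$ lies in $D(A)$ and solves $\xi'=A\xi+(0,\Box U,0,0)$ with initial value $\xi_q$. By Duhamel's formula, \eqref{sizes} and \eqref{resid},
\begin{equation}\label{undamped}
\int_0^T\|\Pi e^{tA}\xi_q\|^2\,dt\le\frac{C\gamma_1k^{-N/2}}{(k+\gamma_1)^2}.
\end{equation}

\underline{Step 3: the damped evolution.}
We use a comparison due to Haraux~\cite{Haraux}. With $\xi=S(t)\xi_q$ and $\bar\xi=e^{tA}\xi_q$,
\[
0\le\tfrac12\|\xi(T)-\bar\xi(T)\|^2=-\gamma_2\int_0^T\langle\Pi\xi,\Pi\xi-\Pi\bar\xi\rangle\,dt .
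\]
Hence $\int_0^T\|\Pi\xi\|^2\le\int_0^T\|\Pi\bar\xi\|^2$. By \eqref{undamped} and the lower bound on $|q|_1$,
\[
\|\Psi\xi_q\|_\Sigma^2=2\gamma_2\int_0^T\|\Pi\xi\|^2\,dt\le\frac{C\gamma_1\gamma_2}{k^2(k+\gamma_1)^2}\,|q|_1^2 .
\]
The function $q_k=q/|q|_1$ has all the required properties.\cqfd

\end{document}
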